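# Beyond Elliptical Wishart distributions: minimax barycenter, performance analysis and statistical learning under arbitrary invariant noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptical Wishart distributions allow the scale of a random covariance matrix to be heavy-tailed, but keep its shape Wishart. We drop every assumption on the noise except orthogonal invariance, and show that the worst-case risk remains finite. For $K\ge3$ matrices of any size $p\ge2$, the minimax mean squared affine-invariant error on the shape of the center lies between $v_p/(K+1)$ and $(1+C\log K/\sqrt K)\,v_p/K$, where
$$v_p=\frac{3(p-1)(p+2)^2}{p(p+1)}$$
and $C$ is an absolute constant. The upper bound is attained by a new barycenter, which minimizes an explicit geodesically convex cost with no tuning parameter. This barycenter tolerates up to $(K-3)/2$ outliers. It also reaches the intrinsic Cramér–Rao bound for the shape of Elliptical Wishart distributions when $K$ and the ratio $n/p$ of degrees of freedom to size are large. Finally, we obtain a discriminant rule that is exactly minimax over all invariant noise.

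## 1. Introduction

Many signal processing methods summarize each recording by a covariance matrix, and then average or classify these matrices [2]. Ayadi, Bouchard and Pascal [1] model such data by Elliptical Wishart distributions, in order to resist noise and outliers that affect whole matrices. They prove that the maximum likelihood estimator (MLE) is unique and computable, and that it is efficient when the size $p$ is fixed and the number $K$ of matrices grows. However, an Elliptical Wishart matrix is a Wishart matrix times a random scalar. The model therefore leaves open how well a center can be estimated when the whole spectrum is noisy.

For vectors, the corresponding question is answered by Tyler's estimator [3]. It is distribution-free, its asymptotic variance is minimax over elliptical laws, and its finite-sample behavior is now understood [4, 5]. For matrices, the guarantees known to us depend on the noise. The sharp general bound for the Fréchet mean is the variance divided by $K$ [6, 7], and the minimax rates of [8] concern a given radial family. In a Euclidean space such dependence is unavoidable, since the error scales with the noise. We show that it can be avoided for shapes of covariance matrices: however noisy it is, a matrix is worth at least about $p/3$ Gaussian vectors.

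We have three aims: (i) to determine the best accuracy achievable under arbitrary invariant noise; (ii) to reach it with a convex estimator; and (iii) to keep Elliptical Wishart efficiency. The contributions are as follows.

- **A barycenter with a closed-form cost.** It exists and is unique for all data, and a fixed-step algorithm converges to it.
- **The minimax risk, with its exact leading constant, uniformly in $p$.** This is the main result (Proposition 3). Three matrices suffice for the optimal rate in every dimension. We also determine the risk for every noise spectrum.
- **Robustness.** The barycenter has asymptotic breakdown point $1/2$, whereas that of every Elliptical Wishart MLE is at most $1/p$. After filtering, $\min(cK,p^2)$ outliers cost only a constant factor.
- **An exactly minimax discriminant rule**, whose error probability does not depend on the noise.

The underlying geometric objects are classical. Harmonic measures on flags are due to Furstenberg [9]. Barycenters of boundary measures appear in [10, 11], their likelihood interpretation in [12, 13], and their stability theory in [14]. The constant $v_p$ is determined by the known bottom of the Laplace spectrum of the space of shapes. What is new is the statistical theorem, the explicit estimator, and its dimension-free analysis. All proofs are in the Supplementary materials below.

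## 2. Invariant distributions

We first define the model, and then the geometry used to analyze it. Throughout, $p\ge2$, $|\cdot|$ is the Frobenius or Euclidean norm, and $\|\cdot\|$ is the operator norm. We write $X^\circ=X-\frac{\operatorname{tr}X}{p}I$, and use the same notation for centered vectors. The symbols $C,c,K_0,\eta_0$ denote positive absolute constants, and $\varepsilon_K=\log K/\sqrt K$. If $T$ is similar to a positive definite matrix, $r(T)$ is the decreasing vector of its log-eigenvalues.

### 2.1. Statistical model

**Definition 1 (Invariant model).** The samples are
$$S_k=G^{1/2}W_kG^{1/2}\in\mathcal S_p^{++},\qquad k=1,\dots,K,$$
where the $W_k$ are independent and $OW_kO^\top$ has the law of $W_k$ for every orthogonal $O$.

Equivalently, $W_k=O_k\operatorname{diag}(e^{r_k})O_k^\top$, where the $O_k$ are Haar on $SO(p)$ and independent of the spectra $r_k$. These spectra are arbitrary. They need not have moments or a common law.

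The model contains Elliptical Wishart distributions $\mathcal{EW}(G,n,h)$, inverse Elliptical Wishart distributions, and Riemannian Gaussian distributions [15]. It also contains sample covariances of elliptical vectors, and of Gaussian trials with an arbitrary separable temporal correlation. The scale of $G$ is not identifiable, so we take $G$ in the space of shapes $\mathcal M=\{G\in\mathcal S_p^{++}:\det G=1\}$.

### 2.2. Geometry of shapes and flags

The manifold $\mathcal M$ has dimension $d=(p-1)(p+2)/2$ and distance
$$\delta(G,H)=|r(G^{-1}H)^\circ|.$$
The Elliptical Wishart Fisher distance restricts to $\sqrt\alpha\,\delta$ on $\mathcal M$, with $\alpha$ as in [1, Proposition 1]. Set
$$a_i=\frac{p+1}2-i,\qquad |a|^2=\frac{p(p^2-1)}{12},\qquad \alpha_*=\frac{|a|^2}{d}=\frac{p(p+1)}{6(p+2)}\ge\frac p8,\qquad v_p=\frac d{\alpha_*}.$$

Let $\xi$ be an invertible real or complex matrix, and let $\xi_j$ denote its first $j$ columns. The nested ranges of the $\xi_j$ form a *flag*. The Busemann function of this flag is
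$$b_\xi(M)=\sum_{j=1}^{p-1}\log\frac{\det(\xi_j^*M\xi_j)}{\det(\xi_j^*\xi_j)}-\frac{p-1}2\log\det M .$$
For invertible $g$, it satisfies
$$b_\xi(g^*Mg)=b_{g\xi}(M)+b_\xi(g^*g).\tag{1}$$

Let $N(M)=\langle a,r(M)\rangle=\frac12\sum_{i<l}(r_i-r_l)$. By interlacing, $|b_\xi(M)|\le N(M)$. Moreover $b_O(W)=N(W)$ when $O$ is a decreasingly ordered eigenbasis of $W$. For such an $O$, and any $\xi$, (1) then gives
$$|b_\xi(M)-b_\xi(M')|\le N(M^{-1}M'),\qquad N(MW)-N(W)\ge b_O(M).\tag{2}$$

## 3. Flag barycenter and convergence analysis

This section defines the estimator, gives an algorithm for it, and shows that both are well posed.

### 3.1. Flag barycenter

Let $\phi(t)=\frac t2\coth\frac t2-1$. This even function satisfies $|\phi'|<\frac12$, $0<\phi''\le\frac16$, $\phi''(t)\ge\frac16-Ct^2$ and $\phi(t)\ge c\min(t^2,|t|)$.

**Definition 2 (Flag barycenter).** For $r=r(T)$, let $\Phi(T)=\sum_{i<l}\phi(r_i-r_l)$. The flag barycenter is
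$$\widehat G=\operatorname*{argmin}_{H\in\mathcal M}\ \sum_{k=1}^K\Phi(H^{-1}S_k).$$

The cost is comparable to the squared Riemannian distance near the identity and grows linearly far from it. The particular choice of $\phi$ comes from the following identity.

**Proposition 1 (Flag representation).** If $U$ is Haar on the unitary group, then $\Phi(T)=\int b_U(T)\,dU$ for every $T\in\mathcal S_p^{++}$.

*Proof.* See Section S1.

The data are real, but the average is over complex flags. This is what gives a closed form.

For $T=\sum_ie^{r_i}v_iv_i^\top$ with orthonormal $v_i$, the gradient of $X\mapsto\Phi(e^XT)$ at $0$ is the score
$$A(T)=\sum_i\Big(\sum_l\phi'(r_i-r_l)\Big)v_iv_i^\top .$$
It replaces each eigenvalue by a smoothed, centered rank.

**Algorithm 1.** Starting from any $H\in\mathcal M$, repeat
$$H\leftarrow H^{1/2}\exp\Big(\frac2{pK}\sum_kA(H^{-1/2}S_kH^{-1/2})\Big)H^{1/2}.$$

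### 3.2. Existence, uniqueness and convergence

**Proposition 2 (Well-posedness).** For any data in $\mathcal S_p^{++}$, the cost is strictly geodesically convex on $\mathcal M$. Its minimizer exists, is unique, and is affine equivariant up to scale. Algorithm 1 converges to it.

*Proof.* See Section S1.

## 4. Performance analysis

We first study the risk in the model of Definition 1, and then allow outliers.

### 4.1. Minimax risk and intrinsic efficiency

**Proposition 3 (Minimax risk).** For all $p\ge2$ and $K\ge3$,
$$\frac{v_p}{K+1}\ \le\ \inf_{\widetilde G}\ \sup\ \mathbb E\,\delta^2(\widetilde G,G)\ \le\ \sup\ \mathbb E\,\delta^2(\widehat G,G)\ \le\ (1+C\varepsilon_K)\frac{v_p}K .$$
The infimum is over all estimators, and the suprema are over $G$ and the noise laws. The lower bound holds even if the noise is i.i.d. with a known smooth density.

*Proof.* See Sections S4 and S5.

**Remark 1.** With $K$ Wishart matrices of $n$ degrees of freedom, the asymptotic risk is $2d/(nK)$. The worst noise thus corresponds to $n=2\alpha_*\approx p/3$. In particular, there are confidence balls whose radius depends only on $p$, $K$ and the level. Another distribution-free estimator is obtained by applying Tyler's estimator to the vectors $S_k^{1/2}z_k$, with $z_k$ Gaussian. It requires $K>p$, and its asymptotic risk is $(p+1)/3$ times larger.

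The estimator also adapts to the noise actually present. Define
$$\mu_k=\alpha_*+\frac1d\sum_{i<l}\phi''(r_{k,i}-r_{k,l})\in\Big[\alpha_*,\frac p6\Big],\qquad \rho=\frac{\sum_k|A(W_k)|^2}{(\sum_k\mu_k)^2}.$$
Both depend only on the spectra.

**Proposition 4 (Risk at every noise).** One has $\rho\le v_p/K$. For $K\ge K_0$, all $p$ and all spectra,
$$\Big|\,\mathbb E\big[\delta^2(\widehat G,G)\mid r_1,\dots,r_K\big]-\rho\,\Big|\le C\varepsilon_K\,\rho .$$

*Proof.* See Section S4.

For Elliptical Wishart data, the shape part of the intrinsic Cramér–Rao bound of [1] is $d/K$. The flag barycenter approaches it without using $n$ or $h$.

**Proposition 5 (Elliptical Wishart efficiency).** Let $S_k\sim\mathcal{EW}(G,n,h)$ with $n>p$, and assume as in [1] that $u=-2h'/h$ is non-increasing. For $K\ge K_0$,
$$\mathbb E\big[\alpha\,\delta^2(\widehat G,G)\big]\le(1+C\varepsilon_K)\Big(1+\frac{Cp}n\Big)\frac dK .$$

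*Proof.* See Section S4.

### 4.2. Robustness to outliers

An adversary now inspects the sample and replaces $q$ of the matrices by arbitrary elements of $\mathcal S_p^{++}$.

**Proposition 6 (Breakdown point).** Let $K\ge2q+3$ and $\tau\ge1$. With probability at least $1-e^{-\tau Kp}$, for every such replacement,
$$\delta(\widehat G,G)\le\frac{C\tau\sqrt p}{(1-2q/K)^2}.$$

*Proof.* See Section S3.

The bias due to outliers can be reduced further by applying the spectral filter of robust mean estimation [16] to the scores.

**Algorithm 2.** Start with $w_k=1$. While $\sum_kw_k\ge K-2q$:

1. Compute the minimizer $H$ of $\sum_kw_k\Phi(H^{-1}S_k)$ and the scores $A_k=A(H^{-1/2}S_kH^{-1/2})$.
2. Compute $\Lambda^2=\max_{|V|=1}\frac1K\sum_kw_k\langle A_k,V\rangle^2$ and a maximizer $V$. Stop if $\Lambda=0$.
3. With $t_k=\langle A_k,V\rangle^2$, replace $w_k$ by $w_k(1-t_k/\max_{l:w_l>0}t_l)$.

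Return the computed $H$ with the smallest $\Lambda$, denoted $\widehat G_{\rm f}$. There are at most $2q+1$ rounds.

**Proposition 7 (Filtered barycenter).** Let $K\ge K_0$, $q\le cK$ and $\sigma=\min\{1,\max_k(r_{k,1}-r_{k,p})\}$. With probability at least $1-e^{-p}$,
$$\delta^2(\widehat G_{\rm f},G)\le C\sigma^2\,\frac{p^2+q}{pK}.$$

*Proof.* See Section S6.

For $q\le p^2$, this is at most a constant times the minimax risk without outliers. The usual barycenters behave differently.

**Proposition 8 (Fréchet mean and MLE).** The Fréchet mean has infinite worst-case risk for every $K$. Under Assumptions 1–3 of [1], every Elliptical Wishart MLE has infinite worst-case risk when $K<p$, and $q>K/p$ outliers can make its shape unbounded.

*Proof.* See Section S6.

## 5. Statistical learning under invariant noise

Consider classes $z=1,\dots,Z$ with given centers $G_z\in\mathcal M$ and proportions $\pi_z$. The noise law is unknown and may depend on the class. To classify $S$, draw a standard Gaussian $p\times p$ matrix $\Gamma$, set $\xi=S^{1/2}\Gamma$, and choose
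$$\widehat z=\operatorname*{argmax}_z\ \big\{\log\pi_z-b_\xi(G_z^{-1})\big\}.\tag{3}$$

**Proposition 9 (Minimax decision rule).** The error probability of (3) is the same for all invariant noise laws, and no rule has a smaller worst-case error. For equal proportions, the probability of assigning a sample of class $z$ to class $z'$ is at most
$$\exp\Big(-\frac{c\,p\,\delta^2(G_z,G_{z'})}{1+\max_i r_i(G_z^{-1}G_{z'})^2}\Big).$$

*Proof.* See Section S7.

**Remark 2.** The results concern shape only and rely on orthogonal invariance of the uncorrupted noise. When $n$ is comparable to $p$, Proposition 5 gives efficiency only up to a constant. Proposition 7 is not claimed to be optimal for $q\gg p^2$, and Proposition 9 assumes known centers. The absolute constants have not been optimized.

## Supplementary materials

By equivariance, we take $G=I$ in all upper bounds.

### S1. Differential estimates, and proofs of Propositions 1 and 2

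The Gelfand–Naimark formula for spherical functions [17, Ch. IV] gives, for $T$ with distinct eigenvalues $\lambda_i$,
$$\int\prod_{j<p}\det(U_j^*TU_j)^z\,dU=\prod_{i<l}\frac{\lambda_i^{z+1}-\lambda_l^{z+1}}{(z+1)(\lambda_i-\lambda_l)}.$$
Differentiate at $z=0$ and subtract $\frac{p-1}2\log\det T=\frac12\sum_{i<l}(r_i+r_l)$. The pair $(i,l)$ contributes $\frac{\lambda_i+\lambda_l}{2(\lambda_i-\lambda_l)}(r_i-r_l)-1=\phi(r_i-r_l)$. By continuity, this proves Proposition 1.

For real symmetric $X$, (1) now gives
$$f_W(X):=\Phi(e^XW)-\Phi(W)=\int b_\xi(e^X)\,dU,\qquad \xi=W^{1/2}U .$$
Let $\Pi_j(X)$ be the orthogonal projector onto the range of $e^{X/2}\xi_j$. For a projector $\Pi$ and $J=2\Pi-I$, put
$$\mathcal L_\Pi V=\tfrac12(\Pi V\Pi^\perp+\Pi^\perp V\Pi)=\tfrac14(V-JVJ).$$
If $V$ commutes with $X$, direct differentiation yields
$$\partial_Vb_\xi(e^X)=\sum_j\langle\Pi_j(X)^\circ,V\rangle,\qquad\partial_V\Pi_j(X)=\mathcal L_{\Pi_j(X)}V.\tag{4}$$

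Use (4) at $X=0$, and then the polar decomposition of $e^{X/2}W^{1/2}$. This gives
$$A(e^{X/2}We^{X/2})=\int\sum_j\Pi_j(X)^\circ\,dU .$$
Define $\mathcal H_W=\int\sum_j\mathcal L_{\Pi_j(0)}\,dU$. Both integrals are real, because $\overline U$ has the law of $U$. The operator $\mathcal H_W$ is self-adjoint, annihilates $I$, and satisfies $0\le\mathcal H_W\le p/2$. The matrix $\sum_j\Pi_j^\circ$ has spectrum $a$. Together with (4), this gives
$$|A(W)|\le|a|,\qquad\|A(W)\|\le\frac p2,\qquad|A(e^{X/2}We^{X/2})-A(W)|\le\frac p2|X^\circ|.\tag{5}$$

Along $t\mapsto tX$, one has $\ddot\Pi=-\frac12(\dot\Pi XJ+JX\dot\Pi)$. In Schatten norms $|\dot\Pi|_4\le\frac12|X|_4$, so Hölder's inequality gives $|\ddot\Pi|\le\frac12|X^2|$. Therefore
$$|A(e^{X/2}We^{X/2})-A(W)-\mathcal H_WX|\le\frac p4|X^2|.\tag{6}$$
Integrating along the ray,
$$f_W(X)\ge\langle A(W),X\rangle+\frac12\langle X,\mathcal H_WX\rangle-\frac p{12}\|X\|\,|X|^2.\tag{7}$$
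The same estimates hold for a single flag, without averaging.

*Proof of Proposition 2.* Equivariance follows from the definition, and coercivity from $\Phi\ge\phi(r_1-r_p)$. By (4),
$$\frac{d^2}{dt^2}f_W(tX)=\int\sum_j|\Pi_jX\Pi_j^\perp|^2\,dU\le\frac p2|X|^2 .$$
This vanishes only if $X$ preserves every line, that is, if $X$ is scalar. Strict convexity follows along all geodesics by equivariance. The upper bound shows that a step of Algorithm 1 lowers the averaged cost by at least $1/p$ times its squared gradient norm. The iterates therefore stay in a compact set, and each limit point is the unique critical point. ∎

**Lemma 1.** Given the spectra, $\mathbb EA(W_k)=0$ and $\mathbb E\,\mathcal H_{W_k}X=\mu_kX^\circ$.

*Proof.* The group $SO(p)$ acts irreducibly on traceless real symmetric matrices. Hence the first mean vanishes, and the second is scalar on that space. It remains to compute the trace of $\mathcal H_W$ for diagonal $W$.

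On Hermitian matrices, $\mathcal L_{\Pi_j}$ has trace $j(p-j)$, so $\mathcal H_W$ has trace $2|a|^2$. Diagonal directions contribute $t=2\sum_{i<l}\phi''(r_i-r_l)$. Real and imaginary off-diagonal directions contribute equally, because $\mathcal H_W$ commutes with conjugation by diagonal unitaries. The trace on real symmetric matrices is thus $t+\frac12(2|a|^2-t)=d\mu_k$. ∎

### S2. Deterministic bounds on the minimizer

In this section the $W_k$ are arbitrary, and the weights $w_k\in[0,1]$ are not all zero. Put
$$F=\frac1K\sum_kw_kf_{W_k},\qquad\bar A=\frac1K\sum_kw_kA(W_k),\qquad\bar{\mathcal H}=\frac1K\sum_kw_k\mathcal H_{W_k}.$$
Note that $F(0)=0$ and $F(X+tI)=F(X)$.

Let $X$ minimize $F$, shifted so that $0$ is a median of its eigenvalues. The weighted barycenter is proportional to $e^{-X}$, so its error is $|X^\circ|$. A mean and a median differ by at most one standard deviation, so $|X|^2\le2|X^\circ|^2$. For $t\ge0$, let $\nu(t)\le p/2$ be the number of eigenvalues of $X$ above $t$.

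We control $\nu$ by truncation, in the manner of De Giorgi and Stampacchia.

**Lemma 2.** If $Y$ and $V$ are non-decreasing functions of one symmetric matrix, then $F(Y+V)\ge F(Y)+F(V)$. Consequently, $F(\psi(X))\le0$ for every non-decreasing 1-Lipschitz function $\psi$.

*Proof.* In a common eigenbasis, (4) gives
$$\partial_s\partial_t\,b_\xi(e^{sY+tV})=\sum_j\sum_{i<l}|(\Pi_j)_{il}|^2(y_i-y_l)(v_i-v_l)\ge0 .$$
Integrating over $(s,t)\in[0,1]^2$ and over the flags proves the first claim. Apply it to $\psi(X)$ and $X-\psi(X)$. By minimality, $F(\psi(X))\le F(X)-F(X-\psi(X))\le0$. ∎

**Lemma 3.** Let $s>0$ and $0<\kappa\le1$. Suppose that $F(sP)\ge\kappa s\,m(p-m)$ for every $m$ and every real orthogonal projector $P$ of rank $m$. Then $|X|\le\sqrt{8p}\,s/\kappa$.

*Proof.* For $t\ge0$, let $Y=(X-t)_+$ and $Y'=s\lfloor Y/s\rfloor$. The matrix $Y'$ is $s$ times a sum of nested projectors of rank at most $p/2$. Lemma 2 thus gives $F(Y')\ge\frac{\kappa p}2\operatorname{tr}Y'$ and $F(Y)\le0$. By (4) and (5),
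$$F(Y')-F(Y)\le\tfrac p2\operatorname{tr}(Y-Y')\le\tfrac p2\,s\,\nu(t).$$
Hence $\operatorname{tr}(X-t)_+\le L\nu(t)$ with $L=2s/\kappa$. It follows that
$$|X_+|^2=2\int_0^\infty\operatorname{tr}(X-t)_+\,dt\le2L\operatorname{tr}X_+\le2L^2\nu(0)\le L^2p .$$
Since $F(-sP)=F(sP^\perp)$, the same argument bounds the negative part. ∎

**Lemma 4.** Let $\mu\ge p/8$ and $0<\eta\le\eta_0$. Suppose that $\|\bar A\|\le\eta\mu$ and that $\|\bar{\mathcal H}-\mu\|\le\eta\mu$ on traceless matrices. Then
$$|X^\circ+\bar A/\mu|\le C\eta\,|\bar A|/\mu .$$

*Proof.* Put $s=10\eta$ and $Y=\min((X-t)_+,s)$ for $t\ge0$. The rank of $Y$ is at most $p/2$, so $|Y^\circ|^2\ge|Y|^2/2$. By Lemma 2 and (7),
$$0\ge\frac{F(Y)}\mu\ge-\eta\operatorname{tr}Y+\Big(\frac{1-\eta}4-\frac{2s}3\Big)|Y|^2 .$$
For small $\eta_0$, this gives $|Y|^2\le5\eta\operatorname{tr}Y\le5\eta\sqrt{\nu(t)}\,|Y|$. Since $s^2\nu(t+s)\le|Y|^2$, we obtain $\nu(t+s)\le\nu(t)/4$.

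The eigenvalues $x_i$ of $X$ therefore satisfy $\sum_{x_i>s}x_i^4\le Cs^4\nu(s)\le Cs^2|X|^2$. The same holds below $-s$, and $x_i^4\le s^2x_i^2$ in between. Hence $|X^2|\le C\eta|X^\circ|$.

The gradient vanishes at $X$, so (6) gives $|\bar A+\bar{\mathcal H}X^\circ|\le C\eta\mu|X^\circ|$. Thus $|\bar A+\mu X^\circ|\le C\eta\mu|X^\circ|$, which implies the claim for small $\eta_0$. ∎

### S3. Proof of Proposition 6

**Lemma 5.** Let $O$ be Haar, let $P$ be a real orthogonal projector of rank $m$, and let $D=m(p-m)$. There is $\zeta(O,P)\ge0$ such that $b_O(e^{sP})\ge sD/2-\zeta$ for all $s\ge0$, and $\mathbb Ee^{4\zeta/9}\le C^D$.

*Proof.* The computation is a case of the Gindikin–Karpelevich formula [17, Ch. IV], which we derive directly. We may take $O$ Haar on $O(p)$, and $P$ the projector onto the first $m$ coordinates. Let $O_{>j}$ denote the last $p-j$ columns of $O$. Set
$$\theta_j=\det(O_j^\top PO_j)\ \ (j\le m),\qquad\theta_j=\det(O_{>j}^\top P^\perp O_{>j})\ \ (m<j<p),\qquad\zeta=-\sum_j\log\theta_j .$$
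Then $\det(O_j^\top e^{sP}O_j)\ge e^{s\min(j,m)}\theta_j$. For $j>m$, this uses Jacobi's identity $\det(O_j^\top MO_j)=\det M\,\det(O_{>j}^\top M^{-1}O_{>j})$. Summing the logarithms gives the first claim.

Write $\det_j$ for the $j$th leading principal minor, and let $M_p=\mathbb E\prod_{j<p}|\det_jO|^{-8/9}$. Take the QR factorization of the upper left $m\times m$ block of $O$, and the QL factorization of the lower right block. By left invariance under $O(m)\times O(p-m)$, their orthogonal factors $Q'$ and $Q''$ are independent Haar matrices, independent of the triangular factors. The $\theta_j$ are functions of the triangular factors.

Complementary minors of an orthogonal matrix have equal modulus. Hence $(\det_jO)^2$ equals $\theta_j(\det_jQ')^2$ for $j\le m$, and $\theta_j(\det_{j-m}Q'')^2$ for $j>m$. Therefore
$$M_p=M_m\,M_{p-m}\,\mathbb Ee^{4\zeta/9}.$$

When $m=1$, we have $\theta_j=O_{11}^2+\dots+O_{1j}^2$. With $\theta_p=1$, the ratios $\theta_j/\theta_{j+1}$ are independent $\mathrm{Beta}(j/2,1/2)$ variables. This gives $M_p=M_{p-1}\prod_{j<p}c_j$, where
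$$c_j=\mathrm B(j/18,1/2)\,/\,\mathrm B(j/2,1/2).$$
The sequence $c_j$ tends to $3$, so it is bounded. Thus $M_p=\prod_{i<l}c_{l-i}$, and for general $m$ we get $\mathbb Ee^{4\zeta/9}=\prod_{i\le m<l}c_{l-i}\le C^D$. ∎

We now verify the hypothesis of Lemma 3 for the corrupted sample. Fix $1\le m<p$ and put $m_*=\min(m,p-m)$, so that $pm_*\le2D$.

*Comparison of $\Phi$ and $N$.* We have $\Phi-N=\frac12\sum_{i,l}\omega(r_i-r_l)$, where $\omega(t)=|t|/(e^{|t|}-1)-1$ has total variation $2$. Up to a scalar factor, $W^{1/2}e^{sP}W^{1/2}$ is a perturbation of $W$ of rank $m_*$. Their eigenvalue counting functions then differ by at most $m_*$. Integrating by parts in each variable, $\Phi-N$ changes by at most $2pm_*\le4D$. By (2), an uncorrupted matrix therefore satisfies
$$f_{W_k}(sP)\ge b_{O_k}(e^{sP})-4D .$$
Any matrix, corrupted or not, satisfies $f_W(sP)\ge-N(e^{sP})=-sD/2$.

*Discretization.* For $0<\epsilon\le1$, the projectors of rank $m$ have an $\epsilon$-net in operator norm with at most $(C/\epsilon)^D$ elements [18]. Take $\epsilon=e^{-s/2}$, and let $P'$ be a net point within $\epsilon$ of $P$. Then $|e^{sP/2}x|\le2|e^{sP'/2}x|$ for all $x$, and conversely. So the eigenvalues of $e^{-sP}e^{sP'}$ lie in $[\frac14,4]$, and at most $2m_*$ of them differ from $1$. By (2), replacing $P$ by $P'$ changes $b_{O_k}$ by at most $pm_*\log4\le3D$.

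With $\gamma=1-2q/K$, these estimates and Lemma 5 give
$$KF(sP)\ge\tfrac12\gamma KsD-7KD-\sum_{k=1}^K\zeta(O_k,P').$$
Since $\zeta\ge0$, the last sum may be taken over the original sample. It then does not depend on the adversary.

*Union bound.* By Markov's inequality, the probability that this sum exceeds $\frac5{12}\gamma KsD$ at some net point is at most
$$(Ce^{s/2})^D\,C^{KD}\,e^{-5\gamma KsD/27}\le\big(C'e^{-\gamma s/54}\big)^{KD}.$$
Here we used $\gamma K\ge3$. Choose $s=C_1\tau/\gamma$ with $C_1$ a large constant, and sum over $m$. With probability at least $1-e^{-\tau Kp}$, every projector satisfies
$$F(sP)\ge(\gamma s/12-7)D\ge\gamma sD/24 .$$
Lemma 3 with $\kappa=\gamma/24$ concludes the proof. ∎

### S4. Upper bounds on the risk

We condition on the spectra and take $w_k=1$. We use the following concentration inequality [19, Ch. 5]; for $p=2$ it follows from the log-Sobolev inequality on the circle. If $\Psi$ is $L$-Lipschitz on $SO(p)^K$ for the Frobenius metric, then
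$$\mathbb P\big(\Psi\ge\mathbb E\Psi+CL\sqrt{x/p}\big)\le e^{-x}.\tag{8}$$

Let $\mu=\frac1K\sum_k\mu_k$ and $\eta=\max(\|\bar A\|,\|\bar{\mathcal H}-\mu\|)/\mu$, the second norm being taken on traceless matrices.

**Lemma 6.** For $\tau\ge1$, $\mathbb P(\eta>C\tau\varepsilon_K)\le e^{-p\tau^2}$.

*Proof.* For a unit vector $y$, the variable $y^\top\bar Ay$ is centered and $(p/\sqrt K)$-Lipschitz. Inequality (8) and a net of $9^p$ vectors give $\|\bar A\|\le C\tau p/\sqrt K$, except with probability $\frac12e^{-p\tau^2}$.

Next let $\mathcal E(Y,V)=\langle Y,\bar{\mathcal H}V-\mu V^\circ\rangle$. This symmetric form is centered by Lemma 1. Let $\mathcal B_m$ be the set of symmetric matrices of rank at most $m$ and operator norm at most $1$. Take $Y\in\mathcal B_m$ and $V\in\mathcal B_{m'}$ with $m\le m'$. The formula $\mathcal L_\Pi V=\frac14(V-JVJ)$ shows that $|\mathcal E(Y,V)|\le Cpm$, and that $\mathcal E(Y,V)$ is $Cp\sqrt{m/K}$-Lipschitz in $(O_k)$.

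The set $\mathcal B_m$ has a $\frac18$-net in operator norm of size $e^{Cmp}$. The difference between a point and its net point is a sum of two elements of $\frac18\mathcal B_m$. So the supremum of $|\mathcal E|$ on $\mathcal B_m\times\mathcal B_{m'}$ is at most twice its maximum on the nets. Apply (8) with $x=Cm'p\tau^2$. Except with probability $\frac12e^{-p\tau^2}$, for all $m\le m'$,
$$\sup_{\mathcal B_m\times\mathcal B_{m'}}|\mathcal E|\le Cp\sqrt{mm'}\,\min\big(\tau/\sqrt K,\ \sqrt{m/m'}\big).$$

We finish with a dyadic argument of the kind used in [20]. Order the eigenvalues of a symmetric matrix $Y$ by decreasing modulus. Write $Y=\sum_lY_l$, where $Y_l$ keeps those with index in $[2^l,2^{l+1})$. Put $y_l=2^{l/2}\|Y_l\|$, so that $\sum_ly_l^2\le2|Y|^2$. Then
$$|\mathcal E(Y,Y)|\le Cp\sum_{l,l'}y_ly_{l'}\min\big(\tau/\sqrt K,\ 2^{-|l-l'|/2}\big)\le Cp\tau\varepsilon_K|Y|^2 .$$
Since $\mu\ge p/8$, the lemma follows. ∎

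*Proof of Proposition 4.* By (5), $\rho\le|a|^2/(K\alpha_*^2)=v_p/K$. Write $\delta=\delta(\widehat G,I)$ and $Q=|\bar A|^2/\mu^2$. The scores are independent and centered, and their norms are fixed. Hence $\mathbb EQ=\rho$ and $\mathbb EQ^2\le3\rho^2$. By Lemma 4,
$$|\delta^2-Q|\le C\eta Q+\delta^2\,\mathbf 1_{\eta>\eta_0}.$$
For $K\ge K_0$, Lemma 6 and the Cauchy–Schwarz inequality give
$$|\mathbb E\delta^2-\rho|\le C\varepsilon_K\rho+(\mathbb E\delta^4)^{1/2}e^{-cp/\varepsilon_K^2}.$$
It therefore suffices to prove the crude bound $(\mathbb E\delta^4)^{1/2}\le Cp^4K^2\rho$. There are two cases.

Suppose first that $r_{k,1}-r_{k,p}\ge1$ for some $k$. Then $|A(W_k)|\ge\phi'(1)$, so $\rho\ge c/(Kp)^2$. Proposition 6 with $q=0$ gives $(\mathbb E\delta^4)^{1/2}\le Cp$, as required.

Otherwise, let $y=\max_k|r_k^\circ|\le\sqrt p$. Since $t\phi'(t)\ge ct^2$ on $[-1,1]$, we have $\langle A(W_k),\log W_k\rangle\ge cp|r_k^\circ|^2$. Hence $|A(W_k)|\ge cp|r_k^\circ|$ and $y^2\le CK^2\rho$. By minimality, some $k$ satisfies
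$$\Phi(\widehat G^{-1}W_k)\le\Phi(W_k)\le py^2/12 .$$
The log-eigenvalues of $\widehat G^{-1}W_k$ then lie in an interval of length $C(\sqrt p\,y+py^2)$. The triangle inequality gives $\delta\le Cp^2y$, which again suffices. ∎

*Upper bound in Proposition 3.* For $K\ge K_0$, apply Proposition 4. For $3\le K<K_0$, Proposition 6 gives $\mathbb E\delta^2\le Cp$. This suffices because $v_p\ge3p$. ∎

*Proof of Proposition 5.* Since $u'\le0$, the formula for $\alpha$ in [1] gives $\alpha\le n/2$. If $n<2(p+1)$, the claim follows from Proposition 3.

Assume $n\ge2(p+1)$. The estimator ignores the scale of each sample, so we may take $W_k$ standard Wishart. The trace of such a matrix $W$ is independent of its shape. Moreover $\mathbb E\operatorname{tr}W^{-1}=p/(n-p-1)$ and $\mathbb E[1/\operatorname{tr}W]=1/(np-2)$. Using $t^2\le2\cosh t-2$, we obtain
$$p\,\mathbb E|r^\circ|^2\le\mathbb E[\operatorname{tr}W\operatorname{tr}W^{-1}]-p^2=\frac{p(np-2)}{n-p-1}-p^2=\frac{2pd}{n-p-1}.$$
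The bounds on $\phi''$ and $\mu_k\ge p/8$ give $|A(W_k)|\le\frac p6|r_k^\circ|$ and $(p/6\mu_k)^2\le1+C|r_k^\circ|^2/p^2$.

In the $k$th term of $\rho$, drop $\mu_k$ from the denominator. Independence and Jensen's inequality then yield
$$\mathbb E\rho\le\frac K{(K-1)^2}\,\mathbb E|A(W_1)|^2\ \mathbb E\mu_1^{-2}\le\frac K{(K-1)^2}\cdot\frac{2d}{n-p-1}\Big(1+\frac Cn\Big).$$
Multiply by $n/2$ and apply Proposition 4. ∎

### S5. Lower bound in Proposition 3

In polar coordinates, the volume of $\mathcal M$ is proportional to $\Theta(r)\,dr\,dO$, where $\Theta(r)=\prod_{i<l}\sinh\frac{r_i-r_l}2$ [15]. Choose a smooth $\chi$ with compact support in $\{y_1>\dots>y_p,\ \sum_iy_i=0\}$ and with $\int\chi^2=1$. Define a probability density in $S\in\mathcal M$ by
$$g_R(G,S)\propto\frac{\chi^2(r/R)}{\Theta(r)},\qquad r=r(G^{-1}S).$$
Under $G=I$, we have $S=O\operatorname{diag}(e^{Ry})O^\top$, where $y$ has density $\chi^2$.

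In either argument, the Riemannian gradient of $\log g_R$ has the same norm as its gradient in $r$. On the support, $\partial_i\log\Theta=\frac12\sum_{l\ne i}\coth\frac{r_i-r_l}2$ tends uniformly to $a_i$ as $R\to\infty$. The factor $\chi^2$ contributes $O(1/R)$ in $L^2$. Hence
$$\mathcal I_R:=\mathbb E|\nabla\log g_R|^2\longrightarrow|a|^2 .$$

We use the van Trees argument on a manifold [21], with prior $g_R(I,\cdot)$. The joint density is $\varpi=g_R(I,G)\prod_kg_R(G,S_k)$. Its $K+1$ score terms are orthogonal, so $\mathbb E|\nabla_G\log\varpi|^2=(K+1)\mathcal I_R$.

Because $\mathcal M$ is a Hadamard manifold, the Laplacian of $G\mapsto\frac12\delta^2(\widetilde G,G)$ is at least $d$. Integrating by parts in $G$, with the data fixed, gives
$$d\le-\mathbb E\big\langle\nabla_G\tfrac12\delta^2(\widetilde G,G),\nabla_G\log\varpi\big\rangle\le\big(\mathbb E\delta^2(\widetilde G,G)\cdot(K+1)\mathcal I_R\big)^{1/2}.$$
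Letting $R\to\infty$ gives the lower bound $d^2/((K+1)|a|^2)=v_p/(K+1)$. ∎

### S6. Proofs of Propositions 7 and 8

*Proof of Proposition 7.* Let $\epsilon=q/K$. Let $\bar A$ and $\eta$ refer to the original sample, and put
$$\Lambda_0^2=\max_{|V|=1}\frac1K\sum_k\langle A(W_k),V\rangle^2\ \ge\ |\bar A|^2 .$$
We have $\|A(W_k)\|\le p\sigma/2$. So $|\bar A|$ and, for fixed unit $V$, $(\frac1K\sum_k\langle A(W_k),V\rangle^2)^{1/2}$ are both $(p\sigma/\sqrt K)$-Lipschitz in $(O_k)$. The first has mean at most $\sigma\sqrt{p^3/K}$. The second has mean at most $C\sigma\sqrt p$, since $\mathbb E\langle A(W_k),V\rangle^2\le|A(W_k)|^2/d$ by irreducibility.

Apply (8), a net of $5^d$ directions, and Lemma 6. With probability at least $1-e^{-p}$,
$$\eta\le\eta_0/2,\qquad|\bar A|\le C\sigma\sqrt{p^3/K},\qquad\Lambda_0\le C\sigma\sqrt{p+p^3/K}.\tag{9}$$

Consider any round, with weights $w$, barycenter $H$ and error $\delta_w=\delta(H,I)$. The weighted score and Hessian at $I$ differ from the original ones by at most $2p\epsilon$ in operator norm. Lemma 4 therefore applies.

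We bound the weighted score at $I$ by the Cauchy–Schwarz inequality. The original terms that are missing have total weight at most $3q$, and contribute at most $\sqrt{3\epsilon}\,\Lambda_0$. By (5), the outliers contribute at most $\sqrt\epsilon\,\Lambda+\epsilon p\delta_w/2$. For small $\epsilon$, it follows that
$$p\,\delta_w\le C\big(|\bar A|+\sqrt\epsilon\,(\Lambda_0+\Lambda)\big).\tag{10}$$

Using (5) again, the uncorrupted samples satisfy
$$\Big(\frac1K\sum_{k\text{ uncorrupted}}w_kt_k\Big)^{1/2}\le\Lambda_0+\frac p2\delta_w\le C\Lambda_0+C\sqrt\epsilon\,\Lambda .$$
If $\Lambda>C_2\Lambda_0$ for a large constant $C_2$, the right side is at most $\Lambda/2$. The round then removes more weight from outliers than from uncorrupted samples. As long as this holds, the total weight removed is at most $2q$ and the loop continues.

Each round sets a new weight to zero, so some round has $\Lambda\le C_2\Lambda_0$. The output has the smallest $\Lambda$, so (9) and (10) give the claim. ∎

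*Proof of Proposition 8.* If $W_2=\dots=W_K=I$, the Fréchet mean is $W_1^{1/K}$, which can be arbitrarily far from $I$.

The MLE $\widetilde G$ solves $\widetilde G=\frac1{nK}\sum_ku(t_k)S_k$, where $t_k=\operatorname{tr}(\widetilde G^{-1}S_k)$. Take $W_k=I+Rx_kx_k^\top$, with $x_k$ uniform on the sphere. If $K<p$, every positive combination of the $W_k$ has condition number at least $1+R/K$. Letting $R\to\infty$ gives infinite risk.

Finally, replace $q$ samples by $I+Re_1e_1^\top$. Suppose that the shape of $\widetilde G$ stays bounded as $R\to\infty$. The equation reads
$$nKI=\sum_kt_ku(t_k)P_k,\qquad P_k=\widetilde G^{-1/2}S_k\widetilde G^{-1/2}/t_k .$$
Taking traces, the numbers $t_ku(t_k)$ have average $np$. For large $R$ the outliers have the largest $t_k$, and $tu(t)$ is non-decreasing, so their coefficients are at least $np$. Their common $P_k$ has operator norm tending to $1$. Hence $nK\ge qnp$, contradicting $q>K/p$. ∎

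### S7. Proof of Proposition 9

The matrix $S^{1/2}\Gamma$ has the law of $G^{1/2}W^{1/2}\Gamma$. The flag of $W^{1/2}\Gamma$ is rotation invariant, hence uniform. So the flag $\xi$ has the law of the flag of $G^{1/2}O$, with $O$ Haar, whatever the noise.

The Jacobian of an invertible $g$ acting on real flags is $e^{-b_\xi(g^\top g)}$ [17, Ch. I, §5]. Hence $\xi$ has density $e^{-b_\xi(G^{-1})}$, the Poisson kernel, with respect to the uniform flag. Rule (3) therefore succeeds with probability
$$s_*=\int\max_z\pi_ze^{-b_O(G_z^{-1})}\,dO .$$

To prove optimality, use the noise of Section S5. Let $S=O\operatorname{diag}(e^{Ry})O^\top$ and $L_z=g_R(G_z,S)/g_R(I,S)$. As $R\to\infty$, the normalized $j$th exterior power of $S$ tends to a projector of rank one. Therefore
$$\sum_{i\le j}\big(r_i(G_z^{-1}S)-Ry_i\big)\longrightarrow\log\det(O_j^\top G_z^{-1}O_j).$$
In this limit $\Theta(r)$ is asymptotically proportional to $e^{\langle a,r\rangle}$. Thus $L_z\to e^{-b_O(G_z^{-1})}$ almost surely.

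The limit has mean $1$, and $\mathbb EL_z\le1$. By the lemmas of Fatou and Scheffé, the convergence holds in $L^1$, and the mass of $g_R(G_z,\cdot)$ on $\{g_R(I,\cdot)=0\}$ tends to zero. So the Bayes success probability under this noise tends to $s_*$, and no rule can guarantee more.

For the error bound, let $X=\log(G_z^{1/2}G_{z'}^{-1}G_z^{1/2})$. By (1), confusing $z$ with $z'$ requires $b_O(e^X)\le0$. By convexity along the ray, this implies $b_O(e^V)\le0$ for $V=X/(2+2\|X\|)$.

For a real flag, $\sum_j\mathcal L_{\Pi_j}$ has trace $\frac12\sum_jj(p-j)=|a|^2$ on real symmetric matrices. Its mean on traceless matrices is therefore $\alpha_*$. The single-flag form of (7) gives
$$\mathbb E\,b_O(e^V)\ge\Big(\frac p{16}-\frac p{24}\Big)|V|^2=\frac p{48}|V|^2 .$$
The matrices $O^\top e^VO$ and $O'^\top e^VO'$ differ by at most $C|V|\,|O-O'|$ in trace norm, and their eigenvalues lie in $[e^{-1/2},e^{1/2}]$. By (2), $O\mapsto b_O(e^V)$ is thus $Cp|V|$-Lipschitz. Inequality (8) gives $\mathbb P(b_O(e^V)\le0)\le e^{-cp|V|^2}$, as claimed. ∎
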